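\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{setting}{Setting}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\|#1\|_F^2}
\newcommand{\Fm}{F^{\max}}
\newcommand{\be}{\mathbf e}
\newcommand{\bw}{\mathbf w}

\title{A Short Proof of Finite-Step Convergence of the\\ Non-Greedy Algorithm for $L_1$-Norm PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
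Yang showed that the non-greedy algorithm (NGA) for $L_1$-norm PCA converges in finitely many steps. He treated the iterates under a full rank assumption, projection dimension one, and the objective value in three separate arguments. We derive all three results from one observation: the objective value, minus a fixed charge for each nonzero sign, rises by at least that charge whenever the sign matrix changes. The proof takes no limits and uses no error bound for the polar factor. It also gives more: the iterates become constant within an explicit number of steps, with no rank assumption. Two examples delimit what can be claimed about the step count when exact zeros occur. With the sign of the charge reversed, the same function handles the proximal variants of NGA, including PAMe.
\end{abstract}

\section{Introduction}

$L_1$-norm principal component analysis looks for $K$ orthonormal directions that maximize the sum of the absolute projections of the data. It is less affected by outliers than ordinary PCA, but it has no closed-form solution. The standard iteration alternates between taking signs and taking a polar factor. It is due to Kwak \cite{kwak} for $K=1$ and to Nie et al.\ \cite{nie} for general $K$, and is called the non-greedy algorithm (NGA).

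The objective value of NGA never decreases \cite{nie}, as for any conditional gradient method with unit step size applied to convex maximization \cite{luss}. Combining monotonicity with the finiteness of the set of sign patterns is an old idea. It appears for polyhedral DC programs in \cite{dca}, and Kim and Klabjan \cite{kim} used it to prove finite convergence when $K=1$. Wang, Liu and So \cite{wang} pointed out that finite convergence of NGA was not known, and introduced a proximal alternating method with extrapolation (PAMe).

Yang \cite[Theorems 3.1--3.3]{yang} answered their question; this is the main result of \cite{yang}, and we know of no later simplification. For the iterates, his proof assumes full rank. It goes through subsequential convergence, a quadratic growth bound for the polar factor, and the connectedness of the set of limit points. A second argument covers $K=1$. A third, with no rank assumption, bounds the number of steps but concerns the objective value and not the iterates. To make the iterates stop in general, he modifies the algorithm. The present paper contains the following.

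1. A single inequality shows that the iterates of the unmodified NGA stop at a point satisfying the first-order optimality criterion (FOC), with no rank assumption (Theorem \ref{th:main}). Yang's three theorems follow at once (Corollary \ref{cor:yang}). None of the three tools just listed is needed.

2. As a supplement, a companion inequality treats PAMe and Yang's variants $S$-PNGA and $S$-PAMe (Theorems \ref{th:pame} and \ref{th:spame}). For $S$-PAMe, the rank assumption again disappears.

Table \ref{tab} compares the results on NGA. There $\Fm$ is the optimal value, and $\tau_0$ is the smallest nonzero absolute projection met during the run.

\begin{table}[htbp]
\centering\small
\caption{Results on NGA, with polar factors selected by a fixed rule.}\label{tab}
\begin{tabular}{lll}
\toprule
Conclusion & Statement in \cite{yang} & Theorem \ref{th:main}\\
\midrule
A FOC point is reached & within $\lceil\Fm/\tau_0\rceil$ steps & within $\Fm/\tau_0$ steps\\
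The objective is constant & within $\lceil\Fm/c\rceil$ steps, for some $c>0$ & $c=\tau_0/2$\\
The signs stop changing & at nonzero projections & at all entries\\
The iterates are constant & full rank or $K=1$; no bound & any rank; $2\Fm/\tau_0$ steps\\
\bottomrule
\end{tabular}
\end{table}

Two qualifications concern item 2 of \cite[Theorem 3.3]{yang}. It promises a fixed gain in each iteration before stopping. We prove this with stopping defined by Yang's own test. If stopping means that the objective has reached its final value, the claim is false (Remark \ref{rmk:plateau}). Also, the item asserts the existence of a constant $c$, and its proof takes $c=\tau_0$. That proof has a gap when some projections vanish exactly. We obtain $c=\tau_0$ in the absence of such zeros and $c=\tau_0/2$ always. We do not decide whether $c=\tau_0$ always works (Remark \ref{rmk:two}).

The constant $\tau_0$, the fixed selection of polar factors, and the stopping test with its gain estimate are taken from \cite{yang}. What we add is the charge on nonzero signs. It adapts a familiar device from threshold networks: move the thresholds into a gap that the dynamics never visits, and bound the transient by a strictly monotone energy; see \cite{gfp,go} for such energy arguments.

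Section \ref{sec:pre} fixes the definitions. Section \ref{sec:nga} contains the main theorem and its proof. Section \ref{sec:pame} treats the proximal variants, and Section \ref{sec:con} concludes.

\emph{Notation.} We write $\ip{A}{B}=\operatorname{tr}(A^\top B)$. The norms $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For $d\ge K$, let $\st(d,K)=\{U\in\mathbb R^{d\times K}:U^\top U=I\}$. The function $\sgn$ acts entrywise, with $\sgn(0)=0$, and $\mathcal S=\{0,\pm1\}^{n\times K}$. The $\be_i$ are the standard basis vectors.

\section{Preliminaries}\label{sec:pre}

\subsection{Polar decomposition}

The following classical fact is the only result we quote.

\begin{proposition}[see \cite{higham,horn}]\label{prop:pd}
Let $C\in\mathbb R^{d\times K}$ with $d\ge K$. A matrix $U\in\st(d,K)$ maximizes $\ip{C}{\cdot}$ over $\st(d,K)$ if and only if $C=UH$ with $H$ symmetric positive semidefinite. Such a $U$ exists, and it is unique if $\rank C=K$.
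\end{proposition}

Such a $U$ is called a $U$-factor of $C$ and is written $\PD(C)$. Nonuniqueness is resolved as in \cite[Setting 1]{yang}.

\begin{setting}\label{set}
$\PD$ is a function: equal inputs receive equal $U$-factors.
\end{setting}

\subsection{$L_1$-norm PCA and its optimality conditions}

For a nonzero data matrix $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$, the problem is
\[
\Fm=\max_{U\in\st(d,K)}F(U),\qquad F(U)=\|X^\top U\|_1=\max_{S\in\mathcal S}\ip{X^\top U}{S}.
\]
A matrix $S$ is a subgradient of $\|\cdot\|_1$ at $X^\top U$ exactly when
\begin{equation}\label{eq:sub}
\|S\|_\infty\le1\quad\text{and}\quad\ip{X^\top U}{S}=F(U).
\end{equation}
As in \cite{luss,yang}, $U\in\st(d,K)$ is a \emph{FOC point} if it is a $U$-factor of $XS$ for some $S$ satisfying \eqref{eq:sub}. It is a \emph{KKT point} if $XS=U\Lambda$ for some such $S$ and some symmetric $\Lambda$.

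\section{The Non-Greedy Algorithm and Finite-Step Convergence}\label{sec:nga}

From $U^0\in\st(d,K)$, the algorithm computes
\[
\boxed{\ \text{(NGA)}\qquad S^k=\sgn(X^\top U^k),\qquad U^{k+1}=\PD(XS^k).\ }
\]
Put $V^k=X^\top U^k$ and $F_k=F(U^k)=\ip{V^k}{S^k}$. Since $U^{k+1}$ maximizes $\ip{XS^k}{\cdot}$, we have $\ip{V^{k+1}}{S^k}\ge F_k$. Hence
\begin{equation}\label{eq:mono}
F_{k+1}-F_k\ \ge\ G_k:=\ip{V^{k+1}}{S^{k+1}-S^k}\ \ge\ 0.
\end{equation}
The stopping test proposed in \cite[after Corollary 3.1]{yang} is $G_k=0$.

\subsection{Finite-step convergence of NGA}

Under Setting \ref{set} there are only finitely many distinct $U^k$, because $\mathcal S$ is finite. So, if $F_0>0$, we may define
\[
\tau_0:=\min\{|V^k_{ij}| : k\ge0,\ V^k_{ij}\ne0\}>0.
\]
A sign that reverses contributes at least $2\tau_0$ to $G_k$. A sign that leaves zero contributes at least $\tau_0$, and a sign that becomes zero contributes nothing. Charging $\tau_0/2$ for each nonzero sign makes all three changes profitable. This is the whole idea of the proof.

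\begin{theorem}[Finite-step convergence of NGA]\label{th:main}
Run NGA under Setting \ref{set}, with $F_0>0$.
\begin{enumerate}
\item If $G_k=0$, and in particular if $F_{k+1}=F_k$, then $U^{k+1}$ is a FOC point.
\item The test $G_k=0$ is met within $\Fm/\tau_0$ steps, and every earlier step raises the objective by at least $\tau_0$.
\item There is an index $L\le2\Fm/\tau_0$ such that $(U^k,S^k)=(U^L,S^L)$ for all $k\ge L$, and $U^L$ is a FOC point.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1: $G_k=0$ says that $S^k$ satisfies \eqref{eq:sub} at $U^{k+1}=\PD(XS^k)$.

Item 2: Each term of $G_k$ has the form $v(s-t)=|v|\,s(s-t)$, where $v=V^{k+1}_{ij}$, $s=\sgn v$ and $t=S^k_{ij}$. Here $s(s-t)\in\{0,1,2\}$, and $|v|\ge\tau_0$ unless $s=0$. So $G_k$ is either $0$ or at least $\tau_0$, and
\begin{equation}\label{eq:key}
G_k\ \ge\ \tau_0\ip{S^{k+1}}{S^{k+1}-S^k}
=\frac{\tau_0}{2}\Big(\nf{S^{k+1}-S^k}+\nf{S^{k+1}}-\nf{S^k}\Big).
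\end{equation}
If $G_0,\dots,G_{k-1}$ are nonzero, then \eqref{eq:mono} gives $\Fm\ge F_0+k\tau_0\ge(k+1)\tau_0$. Thus there is a first $k$ with $G_k=0$, and it satisfies $k+1\le\Fm/\tau_0$.

Item 3: Let $\Phi_k:=F_k-\frac{\tau_0}{2}\nf{S^k}$. By \eqref{eq:mono} and \eqref{eq:key},
\[
\Phi_{k+1}-\Phi_k\ \ge\ \frac{\tau_0}{2}\nf{S^{k+1}-S^k},
\]
which is at least $\tau_0/2$ whenever $S^{k+1}\ne S^k$. Moreover $\Phi_k\le\Fm$, and $\Phi_0\ge\tau_0/2$ because $F_0\ge\tau_0\nf{S^0}\ge\tau_0$. Hence $S^L=S^{L-1}$ for some $1\le L\le2\Fm/\tau_0$. Then $U^{L+1}=\PD(XS^L)=\PD(XS^{L-1})=U^L$, so $U^L$ is a fixed point of the iteration. It is a FOC point because $G_{L-1}=0$.
\end{proof}

The three theorems of \cite{yang} on NGA are special cases.

\begin{corollary}[{\cite[Theorems 3.1--3.3]{yang}}]\label{cor:yang}
Let $\{U^k,S^k\}$ be a run of NGA.
\begin{enumerate}
\item[(a)] If $\rank(XS^k)=K$ for all $k$, then $U^k$ is eventually a constant FOC point.
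\item[(b)] The same holds if $K=1$ and $X^\top U^0\ne0$.
\item[(c)] Assume Setting \ref{set} and $F_0>0$. For all large $k$, $S^{k+1}_{ij}=S^k_{ij}$ wherever $V^{k+1}_{ij}\ne0$. There is a $c>0$ such that $F_k$ is constant for $k\ge\lceil\Fm/c\rceil$, and each step before the stopping test is met gains at least $c$. Finally, $U^{k+1}$ is a FOC point whenever $F_{k+1}=F_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $S^0\neq0$ gives $F_0>0$. The $U$-factors along the run are unique, so Setting \ref{set} is automatic and Theorem \ref{th:main} applies. In (b), $\ip{XS^k}{U^k}=F_k\ge F_0>0$ by \eqref{eq:mono}, so $XS^k$ has rank one and (a) applies. Part (c) is contained in Theorem \ref{th:main}, with $c=\tau_0/2$.
\end{proof}

\subsection{Two remarks on the number of steps}

These remarks explain the qualifications made in the introduction. They are not part of the proof.

\begin{remark}[The objective can pause and then rise]\label{rmk:plateau}
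Take $d=3$, $n=K=2$, $\mathbf x_1=(1,2,0)^\top$ and $\mathbf x_2=(1,-2,0)^\top$. For a unit vector $\bw\perp\be_1$, let $U(\bw)=\frac1{\sqrt2}[\be_1+\bw,\ \be_1-\bw]\in\st(3,2)$. Then
\[
X^\top U(\bw)=\frac1{\sqrt2}\begin{bmatrix}1+2w_2&1-2w_2\\1-2w_2&1+2w_2\end{bmatrix}.
\]
Start at $U^0=U(\be_3)$, so that $S^0$ is the all-ones matrix $J$ and $F_0=2\sqrt2$. Since $XS^0=[2\be_1,2\be_1]=U(\bw)\cdot\sqrt2J$, every $U(\bw)$ is a $U$-factor of $XS^0$. Let $\PD$ select the one with $\bw=(0,1/2,\sqrt3/2)^\top$. Then $V^1=\sqrt2I$, $S^1=I$ and $F_1=F_0$. However,
\[
F_2\ge\ip{XS^1}{U^2}\ge\ip{X}{U(\be_2)}=3\sqrt2>F_1.
\]
So no positive gain per step can be guaranteed up to the time when the objective reaches its final value. The count in \cite{yang} uses $G_k\ge\tau_0$ throughout that period, whereas here $G_0=0$.

Such pauses do not occur in cases (a) and (b) of Corollary \ref{cor:yang}. There $F_{k+1}=F_k$ makes $U^k$ a $U$-factor of $XS^k$, so $U^{k+1}=U^k$. The stronger reading then holds too, with $c$ the minimum of $\tau_0/2$ and the finitely many positive gains.
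\end{remark}

\begin{remark}[The factor two]\label{rmk:two}
Suppose that $V^{k+1}$ has no zero entry at the first $k$ with $G_k=0$. Then $S^{k+1}=S^k$, and item 3 of Theorem \ref{th:main} holds with $L=k+1\le\Fm/\tau_0$.

In general, the factor two cannot be removed by an argument that uses only the maximizing property of $U^{k+1}$, as both our count and that of \cite{yang} do. Indeed, take $K=1$ and $X=I_n$ with $n\ge2$, and replace the sphere by the finite set
\[
\be_1,\quad \be_1+\be_2,\quad 2\be_2,\quad 2\be_2+\be_3,\quad 3\be_3,\quad\dots,\quad(n-1)\be_{n-1}+\be_n,\quad n\be_n.
\]
Each point after the first maximizes the inner product with the sign vector of its predecessor, so a run may visit the points in this order. Here $\tau_0=1$ and $\Fm=n$, but the value $n$ is first reached at step $2n-3$.
\end{remark}

\section{PAMe and Finite-Step Convergence}\label{sec:pame}

Let $\tau>0$, $\beta\ge0$ and $0\le\gamma<1$. Given $S^0\in\mathcal S$ and $U^{-1}=U^0\in\st(d,K)$, consider
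\[
\boxed{\ \begin{aligned}
S^{k+1}&=\sgn\big(\tau S^k+X^\top U^k+\gamma X^\top(U^k-U^{k-1})\big),\\
U^{k+1}&=\PD(\beta U^k+XS^{k+1}).
\end{aligned}\ }
\]
For $\beta>0$ this is PAMe \cite{wang}, in the form studied in \cite{yang}. For $\beta=0$ it is $S$-PAMe. For $\beta=\gamma=0$ and $U^0=\PD(XS^0)$ it is $S$-PNGA, with the index of $U$ shifted by one.

We keep Setting \ref{set}. As $S$ ranges over $\mathcal S$, let $\tau_*$ be the least modulus of a nonzero entry of $X^\top\PD(XS)$, and let $\sigma_*$ be the least positive singular value of $XS$. Neither depends on $\tau,\beta,\gamma$. Let $z$ be the number of zero entries of $S^0$, and put
\[
B:=\frac{2}{\tau}\big(\Fm-\ip{XS^0}{U^0}\big)+z.
\]

The charge now becomes a reward. Write $V^k=X^\top U^k$, $\Delta^k=S^{k+1}-S^k$, $D^k=U^k-U^{k-1}$ and $\Psi_k=\ip{V^{k-1}}{S^k}+\frac\tau2\nf{S^k}$. Then $\Psi_k-\Psi_0\le\tau B/2$ for all $k$, and
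\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi_{k+1}-\Psi_k&=\frac\tau2\nf{\Delta^k}+\ip{XS^k}{D^k}+\ip{\tau S^k+V^k}{\Delta^k}\\
&\ge\frac\tau2\nf{\Delta^k}+\frac\beta2\nf{D^k}+\ip{\tau S^k+V^k}{\Delta^k}.
\end{aligned}
\end{equation}
The inequality holds because $\ip{\beta U^{k-1}+XS^k}{D^k}\ge0$ by the choice of $U^k$ (trivially for $k=0$), and $-\ip{U^{k-1}}{D^k}=\frac12\nf{D^k}$.

\subsection{Finite-step convergence of PAMe}

The next theorem corresponds to \cite[Theorems 4.1 and 4.2]{yang}. The extrapolation term is estimated as in \cite{wang,yang}. Convergence of the whole sequence $\{U^k\}$, which \cite{yang} uses with the proof omitted, is not needed.

\begin{theorem}[Finite-step convergence of PAMe]\label{th:pame}
Let $\beta>0$ and $\gamma<\min\{1,\beta\tau/\|X\|_2^2\}$. Then $S^k$ equals a fixed $S^*$ for all large $k$. Let $U^*$ be any limit point of $\{U^k\}$.
\begin{enumerate}
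\item If $\tau$ is less than the modulus of every nonzero entry of $X^\top U^*$, then $U^*$ is a KKT point.
\item If $\beta<\sigma_*$, then $U^*$ is a $U$-factor of $XS^*$. Under both conditions it is a FOC point.
\item If $\tau<\tau_*$, $\beta<\sigma_*$ and $\rank(XS^*)=K$, then $\PD(XS^*)$ is a FOC point. For $K=1$, the rank condition holds whenever $\tau<F(U^0)/(3n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $S^{k+1}$ maximizes $\ip{\tau S^k+V^k+\gamma X^\top D^k}{\cdot}$ over $\mathcal S$,
\[
\ip{\tau S^k+V^k}{\Delta^k}\ge-\gamma\ip{X^\top D^k}{\Delta^k}
\ge-\frac{\gamma\tau}2\nf{\Delta^k}-\frac{\gamma\|X\|_2^2}{2\tau}\nf{D^k}.
\]
By \eqref{eq:psi}, $\Psi_k$ is nondecreasing and $\sum_k(\nf{\Delta^k}+\nf{D^k})<\infty$. So $\Delta^k=0$ eventually, and $D^k\to0$. Passing to the limit along a subsequence shows that $S^*$ maximizes $\ip{\tau S^*+X^\top U^*}{\cdot}$ over $\mathcal S$, and $U^*$ maximizes $\ip{\beta U^*+XS^*}{\cdot}$ over $\st(d,K)$. By Proposition \ref{prop:pd}, $XS^*=U^*\Lambda$ with $\Lambda$ symmetric and $\Lambda\succeq-\beta I$.

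Item 1: The condition on $\tau$ forces $S^*$ to agree with $\sgn(X^\top U^*)$ wherever the latter is nonzero. This is \eqref{eq:sub}.

Item 2: A negative eigenvalue of $\Lambda$ would give $XS^*$ a singular value in $(0,\beta]$. Hence $\Lambda\succeq0$.

Item 3: By item 2 and uniqueness, $U^*=\PD(XS^*)$, so $\tau<\tau_*$ implies the condition in item 1. For $K=1$, comparing $S^1$ with $\sgn V^0$ in the first sign step gives $\Psi_1\ge\ip{V^0}{S^1}\ge F(U^0)-2\tau n$. Therefore $\ip{XS^*}{U^*}\ge\Psi_1-\tau n/2>0$, and $XS^*\ne0$.
\end{proof}

\subsection{Finite-step convergence of $S$-PAMe and $S$-PNGA}

When $\beta=0$, a small extrapolation term can only break ties. This gives the counterpart of \cite[Theorems 3.4, 4.3 and 4.4]{yang}, with no rank assumption.

\begin{theorem}[Finite-step convergence for $\beta=0$]\label{th:spame}
Let $\beta=0$, fix $\tau>0$, and put $b=\lfloor B\rfloor$. For all sufficiently small $\gamma\ge0$, the pair $(U^k,S^k)$ is constant for $k\ge2b+1$. If $\gamma=0$, it is constant for $k\ge b+1$, and in the case of $S$-PNGA for $k\ge b$. If $\tau<\tau_*$, the final $U^k$ is a FOC point.
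\end{theorem}

\begin{proof}
Every $U^k$ lies in the finite set $\{U^0\}\cup\{\PD(XS):S\in\mathcal S\}$. So the nonzero entries of $\tau S^k+V^k$ have modulus at least some $\delta>0$ independent of $k$ and $\gamma$. If $2\gamma\|X\|_2<\delta$, adding $\gamma X^\top D^k$ changes none of their signs. Then $S^{k+1}$ maximizes $\ip{\tau S^k+V^k}{\cdot}$ over $\mathcal S$, and the last term of \eqref{eq:psi} is nonnegative. Each change of $S^k$ thus raises $\Psi_k$ by at least $\tau/2$, so at most $b$ of the $\Delta^k$ are nonzero.

Consequently $\Delta^j=\Delta^{j+1}=0$ for some $j\in\{1,3,\dots,2b+1\}$. We have $U^k=\PD(XS^k)$ for $k\ge1$, so $S^{k+1}$ is a fixed function of $(S^{k-1},S^k)$ for $k\ge2$. The run is therefore constant from index $j$ on. If $\gamma=0$, then $S^{k+1}$ is a function of $S^k$ alone for $k\ge1$ (for $k\geq0$ in $S$-PNGA), and one vanishing $\Delta^j$ in that range suffices.

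The final pair satisfies $U=\PD(XS)$ and $S=\sgn(\tau S+X^\top U)$. For $\tau<\tau_*$, the second equation implies \eqref{eq:sub}.
\end{proof}

\begin{remark}
Suppose that $S^0$ has no zero entry, as in \cite{wang}, and that $\ip{XS^0}{U^0}\ge0$. Then $B\le2\Fm/\tau$, and we recover the counts $\lceil2\Fm/\tau\rceil$ and $\lceil4\Fm/(\tau(1-\gamma))\rceil$ of \cite{yang}. Those counts omit the term $z$, which is necessary in general. Take $K=1$, $\mathbf x_i=\be_i+\be_{i+1}\in\mathbb R^{n+1}$ and $S^0=\be_1$. Then $S$-PNGA produces $S^k=\be_1+\dots+\be_{k+1}$ for $k<n$. It makes $z=n-1$ changes, however large $\tau$ is.
\end{remark}

\section{Conclusions}\label{sec:con}

Finite-step convergence of NGA follows from the growth of $F(U^k)-\frac{\tau_0}2\nf{S^k}$. The argument uses only that the polar step is a fixed selection of a maximizer. It covers the objective, the signs and the iterates together, and shows that neither a rank assumption nor a proximal term is needed for the iterates to stop. We leave open whether the geometry of the Stiefel manifold allows the factor two to be removed in the presence of exact zeros.

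\end{document}
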